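# Balanced Collaborative Filtering with Optimal Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent collaborative filtering recommends by encoding a click history and decoding the result. Husain and Monteil bound the generalization error of such a model by five terms: two approximation errors, an empirical Wasserstein distance, an empirical maximum mean discrepancy, and a remainder $n^{-1/d^*}$, where $d^*$ is an intrinsic dimension. We show that this bound fails for general encoders, and that a stronger one holds once the encoder is *balanced* against the decoder. For every decoder, both latent terms then disappear and the remainder becomes $O(1/n)$. The same error is also bounded by the decoder's approximation error plus a quantization error, which can be as small as $n^{-2/d^*}$. For regular encoders that are left as trained, we prove a square-root bound whose remainder has the optimal exponent $1/(d^*+2)$. Finally, we give upper and lower minimax bounds on arbitrary compact metric spaces. They show that balancing attains the optimal exponent among recommenders of the same capacity.

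## 1 Introduction

A recommender system must serve users who were absent from its training set. Autoencoders such as MultiVAE [1] do this well in practice, and item metadata gives them a natural distance between users. Husain and Monteil [2] proposed to measure their generalization by the total variation distance between the law of the users and the law of their reconstructions. Their main theorem bounds this error geometrically, and it motivates their algorithm GeoCF, a form of Wasserstein autoencoder [3].

That proof uses a log density ratio as a test function, an idea found in Zhang et al. [4] and Liang [5]. This technique controls the *square* of the total variation, so it yields a remainder $n^{-1/(2d^*)}$ rather than the stated $n^{-1/d^*}$. The intrinsic-dimension bounds for Wasserstein autoencoders in [6, 7] concern transport costs and training objectives, which do not control total variation. Chae and Walker [8] convert Wasserstein bounds into total variation bounds, but for smooth Euclidean densities. This leaves a basic question: *on a general metric space of users, how small can the generalization error of a latent recommender be?*

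The analysis in [2] adds the error of the encoder to the error of the decoder. We make the two errors cancel. This happens when the encoder maps the decoder's own distribution to the prior, and such an encoder can be written down for any decoder.

We make three contributions.

- **A stronger bound** (Theorem 3.4). Balancing removes both latent terms and improves the remainder from $n^{-1/d^*}$ to $1/n$. In the overall rate, it replaces $d^*$ by the quantization dimension, which is never larger and can be half as large.
- **The sharp bound without balancing** (Theorem 3.6). For regular encoders, the remainder exponent improves from $1/(2d^*)$ to $1/(d^*+2)$. Counterexamples show that this is optimal and that the bound of [2] is false as stated.
- **Optimality in every geometry** (Theorem 3.8). We give nearly matching bounds on the minimax error in terms of the sample size and the capacity of the recommender, with no doubling or manifold assumption.

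## 2 Preliminaries on Latent Models and Geometry

**Latent collaborative filtering.** Users lie in a compact metric space $(\Omega,c)$ of diameter $\Delta$. We observe $n$ independent users $X_1,\dots,X_n$ with law $P$ and empirical measure $\hat P^n$. Balls $B(x,r)$ are closed. We write $\mu(f)=\int f\,d\mu$, and $\|\cdot\|$ is the total mass norm, so that $d_{\rm TV}(\mu,\nu)=\frac12\|\mu-\nu\|$. The symbol $A_0$ denotes universal constants. All data-dependent choices are assumed measurable.

As in [2], a model consists of a prior $\gamma$ on a latent space $\mathcal Z$, a decoder $D:\mathcal Z\to\Omega$, and a Markov kernel $q(\cdot\mid x)$, the encoder. The *model law* is $Q=D\#\gamma$, and the *recommender* is $C(x,\cdot)=D\#q(\cdot\mid x)$. For a kernel we write $C\#P=\int C(x,\cdot)\,dP(x)$. Both $D$ and $q$ may depend on the sample. The generalization error of [2] is
$$\mathcal E_{n,P}(C)=\mathbb E\, d_{\rm TV}(C\#P,P).$$

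**Divergences.** Let $\mathcal F_c$ be the set of 1-Lipschitz functions. Let $\mathcal H_k$ be the unit ball of a reproducing kernel Hilbert space on $\mathcal Z$ with $k(z,z)\le1$. The supremum of $\mu(h)-\nu(h)$ over $\mathcal F_c$ is the Wasserstein distance $\mathscr W_c(\mu,\nu)$, and over $\mathcal H_k$ it is $d_{\rm MMD}(\mu,\nu)$. GeoCF minimizes
$$\operatorname{Rec}(\hat P^n)+\lambda\, d_{\rm MMD}(q\#\hat P^n,\gamma),\qquad \operatorname{Rec}(\mu)=\iint c(x,y)\,C(x,dy)\,d\mu(x).$$
The approximation term of [2] is $\delta_c+\delta_k$, where
$$\delta_c=2\inf_{h\in\mathcal F_c}\Big\|\log\frac{dP}{dQ}-h\Big\|_\infty,\qquad \delta_k=2\inf_{h\in\mathcal H_k}\Big\|\log\frac{d\gamma}{d(q\#P)}-h\Big\|_\infty .$$
The norms are essential suprema, and are infinite if the two measures are not equivalent.

**Dimensions.** Let $N_\eta(P,\tau)$ be the least number of balls of radius $\eta$ that cover mass $1-\tau$. The upper Wasserstein dimension is
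$$d^*(P)=\inf\Big\{s>2:\ \limsup_{\eta\to0}\frac{\log N_\eta(P,\eta^{s/(s-2)})}{\log(1/\eta)}\le s\Big\}.$$
Weed and Bach [9, Theorem 1] prove that $\mathbb E\mathscr W_c(\hat P^n,P)=O(n^{-1/s})$ for every $s>d^*(P)$.

The quantization error and the upper quantization dimension [10] are
$$V_K(P)=\min_{|Y|\le K}P\big(c(\cdot,Y)\big),\qquad \bar d(P)=\inf\{s>0:V_K(P)=O(K^{-1/s})\}.$$
If $\nu$ is supported on at most $K$ points, then $V_K(\mu)\le\mathscr W_c(\nu,\mu)$. Hence $\bar d(P)\le d^*(P)$.

## 3 Sharp Generalization for Collaborative Filtering

The main theorem of [2] asserts that minimizers of the GeoCF loss satisfy
$$\mathcal E_{n,P}(C)\le\delta_c+\delta_k+\tfrac14\mathbb E\big[\mathscr W_c(\hat P^n,Q)+d_{\rm MMD}(q\#\hat P^n,\gamma)\big]+An^{-1/d^*(P)}.\tag{1}$$
Its proof applies Pinsker's inequality without the square, and it treats the trained encoder as independent of the sample. Both steps affect the conclusion.

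**Proposition 3.1.** *Each of the following occurs with $\delta_c=\delta_k=0$ almost surely.*

1. *Inequality (1) fails on a two-point space, for every $A$ and all large $n$.*
2. *For a minimizer of the loss over all encoders, the error is a positive constant while the right side of (1) tends to zero.*
3. *For each $d>2$ there are a fixed $P$ with $d^*(P)=d$ and a learning rule with a constant encoder such that, along a sequence of $n$, the expectation in (1) decays faster than every power of $n$, while $\mathcal E_{n,P}(C)\gtrsim n^{-1/(d+2)}$.*

The examples are given in Section 5. Our improvement begins with an inequality in which the encoder is tested only on users drawn from the model.

**Lemma 3.2.** *For every encoder, decoder and Lipschitz function $f$,*
$$d_{\rm TV}(C\#P,P)\le\|P-fQ\|+\tfrac12\operatorname{Lip}(f)\operatorname{Rec}(Q)+\|f\|_\infty\, d_{\rm TV}(q\#Q,\gamma).$$

*Proof.* Markov kernels contract $\|\cdot\|$, so $\|C\#P-P\|\le2\|P-fQ\|+\|C\#(fQ)-fQ\|$. For $|g|\le1$, the integral of $g$ against $C\#(fQ)-fQ$ equals
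$$\iint\big(f(x)-f(y)\big)g(y)\,C(x,dy)\,dQ(x)+(C\#Q-Q)(fg).$$
The first term is at most $\operatorname{Lip}(f)\operatorname{Rec}(Q)$, and the second is at most $\|f\|_\infty\|q\#Q-\gamma\|$. ∎

The function $f$ need not be close to one, so a Lipschitz error in the decoder is largely undone by the encoder. We now construct encoders for which the last term vanishes.

**Definition 3.3 (Balanced encoder).** Take anchors $y_1,\dots,y_n\in\Omega$ and measurable weights $w_i:\Omega\to[0,1]$ with $\sum_iw_i=1$. Set
$$\bar q(\cdot\mid x)=\sum_iw_i(x)\gamma_i,\qquad \gamma_i=\frac{(w_i\circ D)\,\gamma}{Q(w_i)},$$
with $\gamma_i=\gamma$ if $Q(w_i)=0$. Let $\bar C$ be the resulting recommender, and let $T=\sum_iQ\big(w_i\,c(\cdot,y_i)\big)$. We use two choices.

- *Quantization weights* are the indicators of the Voronoi cells of an optimal $n$-point set for $Q$. Then $T=V_n(Q)\le\mathscr W_c(\hat P^n,Q)$.
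- *Transport weights* have $y_i=X_i$, and $w_i(x)$ is the probability that an optimal coupling of $Q$ with $\hat P^n$ sends $x$ to user $i$. Then $T=\mathscr W_c(\hat P^n,Q)$.

Resampling within a cell is the idea behind distribution-preserving quantization [11, 12], and approximating Lipschitz functions by cell averages is classical [13]. Here the preserved law is a learned model, while the error is measured under the unknown $P$.

**Theorem 3.4.** *Let $N$ be the number of balls of radius $1/4$ needed to cover $\Omega$. For every $P$, every $n$ and every data-dependent decoder, quantization weights give*
$$\boxed{\ \mathcal E_{n,P}(\bar C)\le\mathbb E\,\delta_c+\min\Big\{29\,\mathbb E\mathscr W_c(\hat P^n,Q)+\frac{3N}{n},\ \ 5e^{2\Delta}V_n(P)\Big\}.\ }$$
*The first bound also holds for transport weights. For either choice, it may be replaced by $2e^\Delta\,\mathbb E\mathscr W_c(\hat P^n,Q)$, with no remainder.*

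*Proof sketch (details in Appendix A.1).* Balancing gives $\bar q\#Q=\gamma$ and $\operatorname{Rec}(Q)\le2T$. We apply Lemma 3.2 to a truncated Lipschitz approximation of $dP/dQ$. Truncation loses only the mass of the region where $P$ greatly exceeds $Q$. This region can be detected at a fixed resolution, which costs $O(N/n)$. ∎

The first bound has no latent terms and a remainder of order $1/n$ in every dimension, at the price of a larger constant on $\mathscr W_c$. The second gives
$$\mathcal E_{n,P}(\bar C)\le\mathbb E\,\delta_c+O(n^{-1/s})\qquad\text{for every }s>\bar d(P).$$
This deletes three of the five terms of (1) and replaces $d^*$ by $\bar d$. Section 5 contains an example with $V_n(P)=O(n^{-2/d^*(P)})$.

We next consider an encoder that is used exactly as trained. By Proposition 3.1(2), some regularity is then necessary.

**Definition 3.5 (Regular encoder).** Let $\theta\in[0,1]$. An encoder is $(L,\theta)$-*regular* if, for every $h\in\mathcal H_k$, the map $x\mapsto\int h\,dq(\cdot\mid x)$ is Lipschitz with constant $L\|h\|_{L^2(\gamma)}^{1-\theta}$.

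With a standard Gaussian prior and a Gaussian kernel, deterministic Lipschitz encoders are regular for every $\theta>0$. Gaussian encoders with Lipschitz parameters and variances in a compact subset of $(0,2)$ are regular with $\theta=0$. Both claims are checked in Appendix A.2.

**Theorem 3.6.** *Consider any learning rule whose encoders are $(L,\theta)$-regular, such as GeoCF over a class of these encoders. For every $K\ge1$,*
$$\mathcal E_{n,P}(C)\le\tfrac12\mathbb E\Big[\delta_c+\delta_k+\sqrt{\mathscr W_c(\hat P^n,Q)}+\sqrt{d_{\rm MMD}(q\#\hat P^n,\gamma)}\Big]+\rho_n,$$
*where*
$$\rho_n=2V_K(P)+A_0\sqrt{K/n}+2\big(L\,\mathbb E\mathscr W_c(\hat P^n,P)\big)^{1/(1+\theta)}.$$
*If $s>d^*(P)$, $\theta\le2/s$ and $K=\lceil n^{s/(s+2)}\rceil$, then $\rho_n=O(n^{-1/(s+2)})$.*

*Proof sketch (details in Appendix A.2).* We avoid the triangle inequality through $\mathscr W_c(\hat P^n,P)$, which is what produces $n^{-1/(2s)}$. Instead we witness $d_{\rm TV}(P,Q)$ by a Lipschitz function whose level sets lie in a class of VC dimension at most $K$. In the latent space we use that the test function is small in $L^2(\gamma)$ whenever the error is small. ∎

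By Proposition 3.1(3), the exponent $1/(d^*+2)$ cannot be improved. The two-point example shows that the square root on $\mathscr W_c$ and its coefficient $\frac12$ are also optimal.

A lower bound over all algorithms must exclude copying, since the recommender that returns its input has zero error. We therefore limit how much a recommendation may reveal about its input.

**Definition 3.7 (Capacity).** A recommender has *capacity at most $M$* if there is a measure $R$ of total mass at most $M$, possibly depending on the sample, with $C(x,\cdot)\le R$ for all $x$.

The logarithm of the capacity is the maximal leakage of [14]. A balanced recommender has capacity at most $n$, with $R=\sum_iD\#\gamma_i$. This is the level that the GeoCF constraint $q\#\hat P^n=\gamma$ imposes on the training users, since it forces $q(\cdot\mid X_i)\le n\gamma$.

For a probability measure $\mu$, let $\mathcal P(\mu)$ be the set of probability measures $e^h\mu$ with $h\in\mathcal F_c$. For these populations, the model law $\mu$ has $\delta_c=0$. Define
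$$\mathcal E^*_{n,M}(\mu)=\inf_C\sup_{P\in\mathcal P(\mu)}\mathcal E_{n,P}(C),$$
where $C$ ranges over all algorithms of capacity at most $M$, which may know $\mu$. With $c(x,\emptyset)=\infty$, put
$$r_n(x)=\min\{r>0:nr^2\mu(B(x,r))\ge1\},\qquad \Psi_{n,M}(\mu)=\inf_{|Y|\le M}\int\min\{c(x,Y),r_n(x)\}\,d\mu(x).$$
The radius $r_n$ is an analogue of the spread function used for regression in [15].

**Theorem 3.8.** *Let $\Delta\le1$, and let $\mu$ be any probability measure on $\Omega$.*

1. *For all integers $n,M,J\ge1$,*
$$\frac{\Psi_{n,45MJ^2}(\mu)-16V_{2^J}(\mu)-2^{1-J}}{A_0J^2}\ \le\ \mathcal E^*_{n,M}(\mu)\ \le\ 5\Psi_{n,M-1}(\mu).$$
2. *If $0<\bar d(\mu)<\infty$, then $\limsup_n\log\mathcal E^*_{n,n}(\mu)/\log n=-1/\bar d(\mu)$.*
3. *If $\mu(B(x,r))\asymp r^d$ for some $d>0$, uniformly in $x\in\Omega$ and $r\le1$, then*
$$\mathcal E^*_{n,M}(\mu)\asymp\min\{M^{-1/d},\,n^{-1/(d+2)}\}.$$

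*Proof sketch (details in Appendix A.3).* For the upper bound, we either encode a user by a nearby anchor or estimate the density around that user. For the lower bound, we use a random partition to place many bumps with independent signs. The sample leaves these signs uncertain, and the recommender can recover the mass of at most $M$ bumps from its input. ∎

When $\bar d(\mu)<\infty$, a choice $J\asymp\log(nM)$ makes the subtracted terms in part 1 smaller than any prescribed power of $1/(nM)$. Part 2 shows that the exponent in Theorem 3.4 is optimal around *every* distribution of positive finite dimension. Part 3 with $M=1$ is density estimation. It explains why an argument that passes through $d_{\rm TV}(P,Q)$, as in [2], cannot reach $n^{-1/d}$.

## 4 BalCF: balancing the encoder to reach the optimal rate

Theorem 3.4 suggests a procedure that we call BalCF: choose a metric, fit a decoder, and balance the encoder.

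**Choosing $c$.** On a finite click space, $d^*=2$ for every metric, so the effect of metadata can only appear in finite-sample quantities such as $V_n$. Suppose that each user has $m$ clicks and that items have distinct embeddings in $[0,1]^p$. As in [2], let $c$ be the Wasserstein distance between the embedded clicks of two users. Divide the cube into cells of side $1/g$, where $g=\lfloor n^{1/(pm)}\rfloor$, and group users by the cells that they clicked, with multiplicity. There are at most $n$ groups, each of diameter at most $\sqrt p/g$. Hence $V_n(P)\le\sqrt p/g$, whatever the number of items.

**Fitting the decoder.** Theorem 3.4 allows any method, including GeoCF. Our analysis also gives a loss that avoids the square root in Theorem 3.6. For landmarks $Y=\{y_1,\dots,y_K\}$, let $\mathcal A_Y$ be the class of sets $\{x:c(x,y_j)>t_j\text{ for all }j\}$ with $t\in\mathbb R^K$. Define
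$$S_Y(Q)=\sup_{A\in\mathcal A_Y}(Q-\hat P^n)(A).$$
Minimizing $S_Y$ over a model class $\mathcal Q$ is a minimum distance method in the sense of Yatracos (see [16]). Take the landmarks to be $\lceil n^{s/(s+2)}\rceil$ additional independent users, with $s>d^*(P)$. By Lemma A.1 below, a minimizer $\hat Q$ satisfies
$$\mathbb E\,d_{\rm TV}(P,\hat Q)\le\inf_{Q\in\mathcal Q}d_{\rm TV}(P,Q)+\tfrac12\mathbb E\,\delta_c+O(n^{-1/(s+2)}).$$

**Balancing the encoder.** Given a user $x$, draw $i$ with probability $w_i(x)$. Then draw codes $z\sim\gamma$, accepting each with probability $w_i(D(z))$, and decode the first accepted code. If $Q$ has no atoms, this returns the input with probability zero.

With transport weights, the codes $\gamma_i$ average to $\gamma$ and reconstruct the training users at cost $\mathscr W_c(\hat P^n,Q)$. They are therefore optimal codes for the constrained problem of [3], and a new user receives a mixture of them.

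If $P$ has no atoms, we may also keep any trained encoder at $X_1,\dots,X_n$ and use $\bar q$ elsewhere. This preserves both the training loss and the bound. In that case every GeoCF minimizer has an extension to unseen users that has the same loss and satisfies Theorem 3.4.

## 5 Examples

The first three examples prove Proposition 3.1.

**Two users.** Let $P=(\frac12,\frac12)$ and $Q=(\frac12+t,\frac12-t)$ on two points at distance $a=\log\frac{1+2t}{1-2t}$. Let the model class consist of one decoder with law $Q$ and one encoder with $q\#P=\gamma$, for instance the constant encoder. Then $\delta_c=\delta_k=0$ and $\mathcal E_{n,P}=t$. As $n\to\infty$, the MMD term vanishes and $\mathscr W_c(\hat P^n,Q)\to at=4t^2+O(t^4)$. For small $t$ this contradicts (1). It also shows that $\frac12\sqrt{\mathscr W_c}$ is exact to first order.

**A memorizing encoder.** Let $\Omega=\mathcal Z=[0,1]$, let $P=\gamma$ be uniform, let $D$ be the identity, and let $k$ be Gaussian. By the intermediate value theorem, some function $h=\frac12(k(\cdot,0)\cos t+k(\cdot,1)\sin t)\in\mathcal H_k$ with $t\in[0,\pi]$ satisfies $\gamma(e^{-h})=1$. Encode each training user by itself, and every other user by $\nu=e^{-h}\gamma$. Then $\delta_c=\delta_k=0$ and both empirical terms tend to zero, but $\mathcal E_{n,P}=d_{\rm TV}(\nu,\gamma)>0$.

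Let $L_k$ be a common Lipschitz constant for $\mathcal H_k$. Another encoder can lower the MMD term by at most $L_k$ times its reconstruction error. Our encoder therefore minimizes the loss whenever $\lambda\le1/L_k$.

**Clustered users.** Let $P$ be uniform on $\{0,1\}^{\mathbb N}$. Put $l_0=0$, and for $j\ge1$ put $l_j=(j+j_0)!$, $K_j=2^{l_j}$ and $\eta_j=l_jK_j^{-1/d}$. Choose $j_0$ so that $\eta_j$ is decreasing and at most one. Two sequences are at distance $\eta_j$ if they first differ at a position in $(l_{j-1},l_j]$. For $\eta\in[\eta_{j+1},\eta_j)$, the balls of radius $\eta$ are exactly the $K_j$ cylinders of length $l_j$. Hence $d^*(P)=d$.

Let $n=\lceil K_j^{1+2/d}\rceil$, and let $H$ be the histogram of the sample on these cylinders. By the Chernoff bound, $|dH/dP-1|\le\eta_j/4$ everywhere, except on an event of probability at most $2K_je^{-l_j^2/48}$. Choose a decoder with $Q=P$ on that event and $Q=H$ otherwise. Use the constant encoder $\gamma$.

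Then $\log(dP/dQ)$ is constant on cylinders and oscillates by at most $\eta_j$, so $\delta_c=0$. Both latent terms vanish, and
$$\mathbb E\mathscr W_c(\hat P^n,Q)\le\eta_{j+1}+2K_je^{-l_j^2/48},$$
which decays faster than every power of $n$. Each cylinder count is binomial, with mean absolute deviation of order $\sqrt{n/K_j}$. Therefore
$$\mathcal E_{n,P}=\mathbb E\,d_{\rm TV}(Q,P)\asymp\sqrt{K_j/n}\asymp n^{-1/(d+2)}.\qquad∎$$

**A doubled exponent.** Fix $d>2$. Let $\Omega$ consist of a point $o$ and disjoint blocks indexed by $j\ge1$. Block $j$ has $\lceil2^{jd}\rceil$ equally likely points, of total mass $2^{-j}$. Set $a(x)=2^{-j}$ on block $j$ and $a(o)=0$, and let $c(x,y)=\max\{a(x),a(y)\}$ for $x\ne y$.

The space is covered by $O(\eta^{-d})$ balls of radius $\eta$. At $\eta=2^{-j-1}$, discarding mass $\eta$ leaves at least half of block $j$, and each of these points needs its own ball. Hence $d^*(P)=d$. On the other hand, $o$ and the first $j$ blocks form a set of $O(2^{jd})$ points with quantization error at most $4^{-j}$. Thus $V_n(P)=O(n^{-2/d})$.

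## 6 Conclusion

The geometric bound of Husain and Monteil depends on how the encoder is extended to unseen users. Balancing gives a linear bound with no latent terms and an exponent that is optimal for its capacity. A regular encoder without balancing satisfies a square-root bound with sharp remainder exponent $1/(d^*+2)$.

As in [2], our bounds are informative only when the decoder's approximation error is small, and they concern the law of the recommendations. We have not run experiments and make no claim about ranking accuracy. We do not know whether the logarithmic factors in Theorem 3.8(1) can be reduced.

## References

[1] D. Liang, R. Krishnan, M. Hoffman, T. Jebara. Variational autoencoders for collaborative filtering. WWW, 2018.

[2] H. Husain, J. Monteil. Geometric collaborative filtering with convergence. arXiv:2410.03064, 2024.

[3] I. Tolstikhin, O. Bousquet, S. Gelly, B. Schölkopf. Wasserstein auto-encoders. ICLR, 2018.

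[4] P. Zhang, Q. Liu, D. Zhou, T. Xu, X. He. On the discrimination-generalization tradeoff in GANs. ICLR, 2018.

[5] T. Liang. How well generative adversarial networks learn distributions. JMLR, 2021.

[6] H. Husain, R. Nock, R. Williamson. A primal-dual link between GANs and autoencoders. NeurIPS, 2019.

[7] S. Chakraborty, P. Bartlett. A statistical analysis of Wasserstein autoencoders for intrinsically low-dimensional data. ICLR, 2024.

[8] M. Chae, S. Walker. Wasserstein upper bounds of the total variation for smooth densities. Statistics & Probability Letters, 2020.

[9] J. Weed, F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. Bernoulli, 2019.

[10] S. Graf, H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

[11] M. Li, J. Klejsa, W. B. Kleijn. On distribution preserving quantization. arXiv:1108.3728, 2011.

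[12] M. Tschannen, E. Agustsson, M. Lucic. Deep generative models for distribution-preserving lossy compression. NeurIPS, 2018.

[13] G. Pagès. Quadratic optimal functional quantization of stochastic processes and numerical applications. arXiv:0706.4450, 2007.

[14] I. Issa, A. Wagner, S. Kamath. An operational approach to information leakage. IEEE Transactions on Information Theory, 2020.

[15] J. Schmidt-Hieber, P. Zamolodtchikov. Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. Bernoulli, 2024.

[16] L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[17] P. Assouad. Deux remarques sur l'estimation. C. R. Acad. Sci. Paris, 1983.

[18] G. Miller, R. Peng, S. C. Xu. Parallel graph decompositions using random shifts. SPAA, 2013.

## A Appendix

Throughout, $W=\mathscr W_c(\hat P^n,Q)$.

### A.1 Proof of generalization for balanced encoders

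**Proof of Theorem 3.4.** We have $\bar q\#Q=\sum_i(w_i\circ D)\gamma=\gamma$. Also $D\#\gamma_i=w_iQ/Q(w_i)$ whenever $Q(w_i)>0$, so the triangle inequality through the anchors gives $\operatorname{Rec}(Q)\le2T$. Lemma 3.2 becomes
$$d_{\rm TV}(\bar C\#P,P)\le\|P-fQ\|+\operatorname{Lip}(f)\,T.$$

Fix the sample. We may assume $\delta_c<1$, since $d_{\rm TV}\le1$. Let $\ell=\log(dP/dQ)$. Choose $h\in\mathcal F_c$ with $\|\ell-h\|_\infty\le\varepsilon\le\frac12$, where $2\varepsilon$ is arbitrarily close to $\delta_c$.

For $b\in(0,\infty]$, take $f=e^{\min(h,b)}$. Then $|1-fe^{-\ell}|\le e^\varepsilon-1\le2\varepsilon$ on $\{h\le b\}$. Elsewhere $0\le fe^{-\ell}\le e^{\varepsilon}\le2$, so $|1-fe^{-\ell}|\le1$. Hence
$$d_{\rm TV}(\bar C\#P,P)\le2\varepsilon+P\{h>b\}+\operatorname{Lip}(f)\,T.\tag{2}$$

*The bounds involving $\Delta$.* Each of the sets $\{\ell\le0\}$ and $\{\ell\ge0\}$ has positive measure. Therefore $|h|\le\Delta+\frac12$ and $Q\le e^{\Delta+1}P$. With $b=\infty$ we get $\operatorname{Lip}(f)\le e^{\Delta+1/2}$. Both choices of weights have $T\le W$. Quantization weights also have $T=V_n(Q)\le e^{\Delta+1}V_n(P)$. Substituting in (2) gives the bounds $\delta_c+2e^\Delta W$ and $\delta_c+5e^{2\Delta}V_n(P)$.

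*The bound with remainder $3N/n$.* Fix a cover of $\Omega$ by $N$ balls of radius $1/4$, independent of the sample. For a union $S$ of these balls, let $\psi_S=(1-2c(\cdot,S))_+$, with $\psi_\emptyset=0$. Put
$$Z=\max_S\big(P(\psi_S)-2\hat P^n(\psi_S)\big)\ge0.$$
Since $e^{-a}\le1-a/2$ on $[0,1]$, we have $\mathbb Ee^{-n\hat P^n(\psi_S)}\le e^{-nP(\psi_S)/2}$ for each $S$. Summing over $S$ gives $\mathbb Ee^{nZ/2}\le2^N$, and so $\mathbb EZ\le2N\log2/n$.

Now take $b=3$. Let $S$ be the union of the balls that meet $\{h>3\}$, and let $\psi=\psi_S$. Every point with $\psi>0$ is within distance one of $\{h>3\}$, so $\ell\ge3/2$ almost everywhere on $\{\psi>0\}$. Thus $Q(\psi)\le P(\psi)/4$. As $\psi$ is 2-Lipschitz,
$$P(\psi)\le2\hat P^n(\psi)+Z\le2Q(\psi)+4W+Z\le\tfrac12P(\psi)+4W+Z.$$
Hence $P\{h>3\}\le P(\psi)\le8W+2Z$. Since $\operatorname{Lip}(f)\le e^3<21$, inequality (2) gives
$$d_{\rm TV}(\bar C\#P,P)\le\delta_c+29W+2Z.$$
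Taking expectations completes the proof, because $4\log2<3$. ∎

### A.2 Proof of generalization for regular encoders

Let $\bar P=(P+Q)/2$, and write $dP=(1+u)\,d\bar P$ and $dQ=(1-u)\,d\bar P$. Define
$$\kappa=\inf\{\bar P(|u-v|):\operatorname{Lip}(v)\le\tfrac12\}.$$
When $\delta_c<\infty$ we have $u=\tanh(\frac12\log\frac{dP}{dQ})$, and the choice $v=\tanh(h/2)$ shows that $\kappa\le\delta_c/4$. Unlike $\delta_c$, the quantity $\kappa$ is always finite. The proof below allows $2\kappa$ in place of $\delta_c/2$ in Theorem 3.6.

**Lemma A.1.** *Let $Y=\{y_1,\dots,y_K\}$ be independent of the sample, and let $Z_Y=\sup_{A\in\mathcal A_Y}|(\hat P^n-P)(A)|$. Then $\mathbb EZ_Y\le A_0\sqrt{K/n}$. Moreover, simultaneously for all $Q$,*
$$d_{\rm TV}(P,Q)\le2\kappa+\min\{S_Y(Q),\tfrac12\sqrt W\}+2P\big(c(\cdot,Y)\big)+Z_Y.$$

*Proof.* The sets in $\mathcal A_Y$ are preimages of orthants of $\mathbb R^K$ under a fixed map, so their VC dimension is at most $K$. The expected uniform deviation over such a class is at most $A_0\sqrt{K/n}$ [16, Chapters 3–4].

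Fix a $\frac12$-Lipschitz function $v$ and $t>0$. The McShane extension $\tilde v(x)=\max_j\{v(y_j)-\frac12c(x,y_j)\}$ is $\frac12$-Lipschitz and satisfies $v-c(\cdot,Y)\le\tilde v\le v$. Let $g$ be the function $\frac12-\tilde v/(2t)$ clipped to $[0,1]$. It is $\frac1{4t}$-Lipschitz, and $\{g>a\}\in\mathcal A_Y$ for $0<a<1$. Hence
$$(Q-P)(g)\le\min\{S_Y(Q),W/(4t)\}+Z_Y.$$

Since $d_{\rm TV}(P,Q)=2\bar P(u_-)$, we have
$$d_{\rm TV}(P,Q)-(Q-P)(g)=2\bar P\big((1-g)u_-+gu_+\big).$$
Both $(1-g)\tilde v_-$ and $g\tilde v_+$ are at most $t/8$. On $\{u<0\}$ the integrand is therefore at most $|u-v|+t/8$. On $\{u>0\}$ it is at most $|u-v|+c(\cdot,Y)+t/8$, and there $\bar P\le P$. The difference is thus at most
$$2\bar P(|u-v|)+2P\big(c(\cdot,Y)\big)+t/4.$$
Combine the two estimates, and take the infimum over $t$ and $v$. ∎

The decoder bound in Section 4 follows from this lemma, because $S_Y(\hat Q)\le d_{\rm TV}(P,Q)+Z_Y$ for every $Q\in\mathcal Q$, and random landmarks satisfy $\mathbb EP(c(\cdot,Y))\le\mathbb E\mathscr W_c(\hat P^K,P)$.

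**Proof of Theorem 3.6.** Let $\nu=q\#P$. By the triangle inequality and contraction,
$$d_{\rm TV}(C\#P,P)\le d_{\rm TV}(P,Q)+d_{\rm TV}(\nu,\gamma).$$
We bound the first term by Lemma A.1, with $Y$ optimal for $V_K(P)$.

For the second term, we may assume $\delta_k<\infty$. Let $\ell=\log(d\gamma/d\nu)$, and choose $h\in\mathcal H_k$ with $\|\ell-h\|_\infty\le\varepsilon$. Define $\zeta\ge0$ by
$$\zeta^2=(\gamma-\nu)(\ell)=\gamma\big(\ell(1-e^{-\ell})\big).$$
This is the symmetrized Kullback–Leibler divergence, so Pinsker's inequality gives $\|\gamma-\nu\|\le\zeta$. Since $|h|\le1$ and $\min(\ell^2,1)\le2\ell(1-e^{-\ell})$, we also have $\|h\|_{L^2(\gamma)}\le\varepsilon+\sqrt2\,\zeta$.

Put $m=d_{\rm MMD}(q\#\hat P^n,\gamma)$ and $b=(L\mathscr W_c(\hat P^n,P))^{1/(1+\theta)}$. By regularity,
$$\begin{aligned}\zeta^2&=(\gamma-\nu)(\ell-h)+(\gamma-q\#\hat P^n)(h)+(q\#\hat P^n-q\#P)(h)\\&\le\varepsilon\zeta+m+b^{1+\theta}(\varepsilon+\sqrt2\,\zeta)^{1-\theta}\\&\le(\varepsilon+\sqrt2\,b)\zeta+m+b^2+b\varepsilon.\end{aligned}$$
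The last step uses $b^\theta y^{1-\theta}\le b+y$. Solving the quadratic inequality gives $\zeta\le\frac32\varepsilon+\sqrt m+(1+\sqrt2)b$. Letting $\varepsilon\downarrow\delta_k/2$, we obtain
$$d_{\rm TV}(\nu,\gamma)\le\tfrac12\delta_k+\tfrac12\sqrt m+2b.$$
Take expectations and apply Jensen's inequality to $b$. The stated rate follows from [9], since $s(1+\theta)\le s+2$. ∎

**Regularity of the standard encoders.** Let $\gamma$ be standard Gaussian on $\mathbb R^p$. A deterministic Lipschitz encoder takes values in a ball $B$, on which the density of $\gamma$ is bounded below. For a Gaussian kernel, $\mathcal H_k$ is bounded in $C^r(B)$ for every $r$. The Gagliardo–Nirenberg inequality
$$\|\nabla h\|_{L^\infty(B)}\lesssim\|h\|_{L^2(B)}^{1-\theta}\|h\|_{C^r(B)}^\theta,\qquad\theta=\frac{p+2}{p+2r},$$
gives regularity for arbitrarily small $\theta$. Regularity for larger $\theta$ follows because $\|h\|_{L^2(\gamma)}\le1$.

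For a diagonal Gaussian encoder with variances in $(0,2)$, the density $dq(\cdot\mid x)/d\gamma\in L^2(\gamma)$ is a continuously differentiable function of the mean and variances. It is therefore Lipschitz on compact parameter sets, and the Cauchy–Schwarz inequality gives regularity with $\theta=0$.

### A.3 Minimax bounds for collaborative filtering

The lower bounds rest on a version of Assouad's method [17] that accounts for the recommender seeing its input. Here $\|\cdot\|_1$ is the norm of $L^1(\mu)$, and we omit the argument $\mu$ from $\mathcal E^*$, $\Psi$ and $V$.

**Lemma A.2.** *Let $\phi_j$ be finitely many functions with disjoint sets $E_j=\{\phi_j\ne0\}$, such that $\mu(\phi_j)=0$ and $n\mu(\phi_j^2)\le1/16$. Suppose that every signed sum $\sum_j\pm\phi_j$ is $\frac12$-Lipschitz and bounded in absolute value by $\frac12$. Then*
$$4\mathcal E^*_{n,M}\ge\tfrac12\sum_j\|\phi_j\|_1-M\max_j\|\phi_j\|_1.$$

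*Proof.* Draw independent uniform signs $\sigma_j$, and let $P_\sigma=(1+\sum_j\sigma_j\phi_j)\mu\in\mathcal P(\mu)$. The likelihood of each observation involves at most one sign. Hence the signs remain independent given the sample. Let $m_j$ be their posterior means.

Flipping $\sigma_j$ changes $P_\sigma$ by at most $8\mu(\phi_j^2)$ in $\chi^2$-divergence, and hence in Kullback–Leibler divergence. The quantity $\mathbb E|m_j|$ is the total variation distance between the laws of the sample given $\sigma_j=1$ and given $\sigma_j=-1$. By convexity and Pinsker's inequality,
$$\mathbb Em_j^2\le\mathbb E|m_j|\le2\sqrt{n\mu(\phi_j^2)}\le\tfrac12.$$

Let $g=\sum_j(\sigma_j-m_j)\operatorname{sign}\phi_j$, so that $|g|\le2$. Condition on the sample and on any internal randomness of the algorithm. This fixes $C$ and its dominating measure $R$. By posterior independence, the conditional mean of $(P_\sigma-C\#P_\sigma)(g)$ is
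$$\sum_j(1-m_j^2)\Big[\|\phi_j\|_1-\big(C\#(\phi_j\mu)\big)(\operatorname{sign}\phi_j)\Big]\ \ge\ \sum_j(1-m_j^2)\|\phi_j\|_1-\sum_j\|\phi_j\|_1R(E_j).$$
Finally, $\sum_jR(E_j)\le M$ and $(P_\sigma-C\#P_\sigma)(g)\le4d_{\rm TV}(C\#P_\sigma,P_\sigma)$. Take expectations. ∎

**Proof of Theorem 3.8.** Since $\Delta\le1$, we have $n^{-1/2}\le r_n\le1$.

*Upper bound in part 1.* Write $P=f\mu$, so that $f\le e$ and $\operatorname{Lip}(f)\le e$. Let $B_x=B(x,r_n(x))$ and $\hat f(x)=\hat P^n(B_x)/\mu(B_x)$. Bounding the bias and the variance gives
$$\mathbb E|\hat f(x)-f(x)|\le e\,r_n(x)+\sqrt{e/(n\mu(B_x))}\le5r_n(x).$$

Fix $Y$ with $|Y|\le M-1$. Split $G=\{c(\cdot,Y)\le r_n\}$ into Voronoi cells $G_y$. On $G_y$, output the normalization of $1_{G_y}\mu$. Outside $G$, output the normalization of $\hat f1_{G^c}\mu$. A zero measure is normalized arbitrarily. This recommender uses at most $M$ output laws, so its capacity is at most $M$.

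If a nonnegative measure $\nu'$ is rescaled to have the mass of a nonnegative measure $\nu$, the result is within $2\|\nu-\nu'\|$ of $\nu$. Applying this on each of the $M$ pieces gives
$$d_{\rm TV}(C\#P,P)\le\sum_{y\in Y}\int_{G_y}|f-f(y)|\,d\mu+\int_{G^c}|\hat f-f|\,d\mu.$$
The expectation of the right side is at most $5\int\min\{c(\cdot,Y),r_n\}\,d\mu$.

*Lower bound in part 1, step 1: selecting anchors.* Put $m=2^J$ and $H=45M$, and let $F$ attain $V_m$. For each scale $\eta\in\{2^{-1},\dots,2^{-J}\}$, start from the set $\{r_n>\eta,\ c(\cdot,F)\le\eta/8\}$. While some ball of radius $\eta$ holds at least a fraction $1/H$ of the remaining mass, remove that ball. Stop after at most $HJ$ removals, and let $U_\eta$ be what remains. Then either $\mu(U_\eta)\le e^{-J}\le1/m$, or
$$\mu(U_\eta\cap B)<\mu(U_\eta)/H\quad\text{for every ball $B$ of radius }\eta.\tag{3}$$

Let $Y$ collect the centres of all removed balls, so that $|Y|\le HJ^2$. If $\min\{c(x,Y),r_n(x)\}>\eta$, then $x\in U_\eta$ or $c(x,F)>\eta/8$. Every $a\in[0,1]$ satisfies $a\le2^{-J}+\sum_\eta\eta\,1\{a>\eta\}$. Also $\sum_\eta\eta\,1\{c(x,F)>\eta/8\}\le16c(x,F)$. Therefore
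$$\Psi_{n,HJ^2}\le\frac1m+16V_m+\sum_\eta\eta\,\mu(U_\eta).$$
The scales with $\mu(U_\eta)\le1/m$ contribute at most $1/m$ in total. It remains to prove that $\eta\,\mu(U)\le A_0J\mathcal E^*_{n,M}$ whenever $U=U_\eta$ satisfies (3).

*Step 2: constructing bumps.* We use the exponential shifts of Miller, Peng and Xu [18]. Let $\beta=\eta/(8\log(8m))$, and let $(\xi_y)_{y\in F}$ be independent exponential variables with mean $\beta$. Define $s_y=\xi_y-c(\cdot,y)$ and
$$\psi_y=\Big[\min\Big\{\tfrac12\big(s_y-\max_{y'\ne y}s_{y'}\big),\ \tfrac\eta2-c(\cdot,y),\ \tfrac\beta2\Big\}\Big]_+.$$
These functions are 1-Lipschitz. The sets $\{\psi_y>0\}\subset B(y,\eta/2)$ are disjoint.

Fix $x\in U$. For every real $a$ we have $\Pr(\xi_y\ge a+\beta)\ge e^{-1}\Pr(\xi_y\ge a)$. Condition on the other shifts and sum over $y$. This shows that, with probability at least $1/e$, the largest score at $x$ exceeds all the others by at least $\beta$.

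Also $\max_y\xi_y\le\eta/8$ with probability at least $7/8$. When both events occur, the winning $y$ has $c(x,y)\le c(x,F)+\eta/8\le\eta/4$, and so $\psi_y(x)=\beta/2$. Since $\frac12(\frac1e-\frac18)>\frac19$, we can fix the shifts so that
$$S:=\sum_y\alpha_y\ge\frac{\beta\mu(U)}9,\qquad\text{where }\alpha_y=\int_U\psi_y\,d\mu.$$

By (3), $\alpha_y\le\beta\mu(U)/(2H)\le S/(10M)$. If $\alpha_y>0$, then $\{\psi_y>0\}\subset B(x,\eta)$ for some $x\in U$. This ball has mass less than $1/(n\eta^2)$, because $r_n(x)>\eta$.

*Step 3: pairing the bumps.* Discard the bumps with $\alpha_y=0$, and order the others so that $\alpha_1\ge\alpha_2\ge\cdots$. For each complete pair, set
$$\phi_j=\frac{\alpha_{2j}}4\Big(\frac{\psi_{2j-1}}{\mu(\psi_{2j-1})}-\frac{\psi_{2j}}{\mu(\psi_{2j})}\Big).\tag{4}$$
Each bump has a coefficient of size at most $1/4$, and at most two bumps are nonzero on any given pair of points. Hence all signed sums are $\frac12$-Lipschitz, and they are bounded by $\beta/8$. Moreover, $\mu(\phi_j)=0$ and $n\mu(\phi_j^2)\le\beta^2/(32\eta^2)\le1/16$.

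We have $\|\phi_j\|_1=\alpha_{2j}/2$ and $\sum_j\alpha_{2j}\ge(S-\alpha_1)/2$. Lemma A.2 gives
$$4\mathcal E^*_{n,M}\ge\frac{S-\alpha_1}8-\frac{M\alpha_1}2\ge\frac S{16}\ge\frac{\eta\,\mu(U)}{1152\log(8m)}.$$
Since $\log(8m)\le3J$, this proves part 1.

*Part 2.* Part 1 gives $\mathcal E^*_{n,n}\le5V_{n-1}$, so the upper limit is at most $-1/\bar d(\mu)$.

For the converse, we first show that $V_{M+n}\le3\Psi_{n,M}$. Among the balls $B_x$ disjoint from those already chosen, repeatedly choose one whose radius is at most twice the infimum of their radii. Each ball has mass at least $1/n$, so this stops within $n$ steps. Every $B_x$ then meets a chosen ball of radius at most $2r_n(x)$, so $x$ is within $3r_n(x)$ of a chosen centre. Adding these centres to $Y$ proves the claim.

Now suppose that $\mathcal E^*_{n,n}=O(n^{-a})$ with $a>0$. Since $\bar d(\mu)<\infty$, we can take $J\asymp\log n$ with $V_{2^J}+2^{-J}=O(n^{-a})$. Part 1 and the claim give $V_{46nJ^2}=O(n^{-a}\log^2n)$. As $V_K$ is nonincreasing in $K$, it follows that $a\le1/\bar d(\mu)$.

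*Part 3.* Here $r_n\asymp n^{-1/(d+2)}$ and $V_M\lesssim M^{-1/d}$, so part 1 gives the upper bound.

For the lower bound, let $\eta=\epsilon\min\{M^{-1/d},n^{-1/(d+2)}\}$. A maximal $2\eta$-separated set has order $\eta^{-d}$ points. The bumps $\psi_y=(\eta-c(\cdot,y))_+$ at these points are positive on disjoint sets, and $\alpha_y:=\mu(\psi_y)\asymp\eta^{d+1}$. Pair them as in (4). Then $n\mu(\phi_j^2)\lesssim n\eta^{d+2}\le\epsilon^{d+2}$. For a small enough constant $\epsilon$, the hypotheses of Lemma A.2 hold and there are at least $4M$ pairs. The lemma gives $\mathcal E^*_{n,M}\gtrsim\eta^{-d}\eta^{d+1}=\eta$. ∎
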